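\documentclass[oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{parskip}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\VC}{\mathsf{VC}\text{-}\mathsf{dim}}
\newcommand{\collin}{\mathsf{collin}}
\newcommand{\sm}{\setminus}

\title{Shattering by Two and Three Lines via Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 52C35. Secondary: 05C70.}
\keywords{VC-dimension, unions of lines, matchings, point-line configurations}

\begin{document}

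\begin{abstract}
Exact VC-dimensions of unions can be hard to determine even for simple geometric families. Let $\F_k$ be the family of unions of $k$ lines in $\R^2$. Eleftheriou, Papadopoulos and Westhead proved that $\VC(\F_2)=5$ and $\VC(\F_3)=9$, and that the largest shattered sets have two and five incidence types, respectively.

We give short proofs of both theorems. The bound $\VC(\F_3)\geq 9$ comes from covering subgraphs of $K_5$ by stars and matchings. For the classification, we derive the five types directly, and a single matching argument replaces the case analysis for subsets of at most six points.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The \emph{VC-dimension} of Vapnik and Chervonenkis \cite{VC71} records how large a set can be if a given family is to cut out all of its subsets. Its finiteness governs learnability \cite{BEHW89} and, for definable families, is equivalent to the model-theoretic property NIP \cite{Las92}.

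To be precise, let $\mathcal S$ be a family of subsets of $X$, and let $P\subseteq X$ be finite. A set $A\subseteq P$ is \emph{isolated} by $\mathcal S$ if $A=S\cap P$ for some $S\in\mathcal S$, and $P$ is \emph{shattered} if all of its subsets are isolated. The supremum of the sizes of shattered sets is $\VC(\mathcal S)$. We consider the family $\F_k$ of unions of $k$ lines in $\R^2$, not necessarily distinct. Our purpose is to give simpler proofs of the two main results of Eleftheriou, Papadopoulos and Westhead \cite{EPW25}. Here is the first.

\begin{thmx}[Corollaries \ref{cor:two} and \ref{cor:three}]\label{thm:A}
The families $\F_2$ and $\F_3$ have VC-dimension $5$ and $9$, respectively.
\end{thmx}

The difficulty is to show that three lines shatter some set of nine points. In \cite{EPW25} this is done by axiomatising such sets and proving, through a long case analysis, that the axioms are sufficient. We instead take nine of the ten intersection points of five general lines and regard them as edges of $K_5$. Stars and matchings are then cut out by single lines, and the verification takes a few paragraphs.

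The second result describes the extremal sets up to \emph{shatter-isomorphism}, which here amounts to a bijection preserving collinearity in both directions.

\begin{thmx}[Proposition \ref{prop:iso2} and Corollary \ref{cor:iso3}]\label{thm:B}
The five-point subsets of $\R^2$ shattered by $\F_2$ form exactly two shatter-isomorphism classes. The nine-point subsets shattered by $\F_3$ form exactly five.
\end{thmx}

The original proof establishes the necessity and sufficiency of two axiom systems and then classifies their models. We dispense with the axioms and go directly from shattering to the list of five configurations. One of them is the $K_5$ example. The other four are shown to be shattered together, and a degree count deals with all their subsets of size at most six. The only outside result we use is Tutte's perfect matching theorem, for graphs on six vertices, and it is needed only for Theorem \ref{thm:B}.

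\textbf{Structure of the paper.} Section \ref{sec:history} discusses earlier work and what we borrow from it. Sections \ref{sec:iso} and \ref{sec:terms} contain the definitions and the upper bounds. Theorem \ref{thm:A} is proved in Sections \ref{sec:two} and \ref{sec:three}, and Theorem \ref{thm:B} in Section \ref{sec:counting}.

\section{Brief Historical Remarks}\label{sec:history}

Blumer, Ehrenfeucht, Haussler and Warmuth \cite{BEHW89} showed that the $k$-fold unions of a family of VC-dimension $d$ have VC-dimension $O(dk\log k)$. The logarithm cannot be removed, either for abstract families \cite{EA07} or for half-spaces in dimension at least four \cite{CMK19}. For the exact results considered here, we know of no proof other than that of \cite{EPW25}.

We keep several ideas from that paper, and prove each where it is used. The upper bounds and the treatment of two lines are essentially those of \cite[Lemmas 4.10 and 5.1, Propositions 5.2, 6.1 and 7.1]{EPW25}. The tests in Lemma \ref{lem:tests} also appear there. So do the reduction of seven-point subsets to Lemma \ref{lem:avoid}, the two test sets in Case II of Proposition \ref{prop:necessity}, and the plan of finding six cross-lines in Case III. What is new is the $K_5$ argument, the uniform matching argument, and the direct derivation of the list, including the use of graphs to count and identify the cross-lines.

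Two of the configurations involved are classical. The intersection points of lines in general position form a Chung--Yao lattice in interpolation theory \cite{CY77}, and type III below is one of the three $9_3$ configurations (see \cite{Gru09}).

\section{Blocks and Shatter Isomorphism}\label{sec:iso}

Let $P\subseteq\R^2$ be finite. A \emph{block} of $P$ is a set $l\cap P$, where $l$ is a line. The empty set and all singletons are blocks, and two distinct points lie in exactly one block. A subset of $P$ is isolated by $\F_k$ if and only if it is a union of $k$ blocks.

For the family of lines, \cite[Definition 3.2]{EPW25} reads as follows.

\begin{definition}
Finite sets $P,P'\subseteq\R^2$ are \emph{shatter-isomorphic} if some bijection $P\to P'$ carries the set of blocks of $P$ onto the set of blocks of $P'$.
\end{definition}

Such a bijection preserves shattering by $\F_k$. Call a block \emph{long} if it has at least three points. The long blocks determine all the others, so a list of them specifies an isomorphism class.

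\section{Terminology and Basic Facts}\label{sec:terms}

We adapt some vocabulary from \cite{EPW25}. An \emph{$n$-line} is a block with exactly $n$ points, and $\collin(P)$ is the largest size of a block. Two points of $A\subseteq P$ \emph{pair inside} $A$ if the block through them is contained in $A$. Blocks are subsets of $P$, so two blocks \emph{meet} only if they share a point of $P$. We often write $pqr$ for $\{p,q,r\}$, and we put $\F_0=\{\emptyset\}$.

\begin{lemma}\label{lem:remove}
Let $k\geq1$, and let $L$ be a block of $P$ with $|L|>k$.
\begin{enumerate}
\item If $\F_k$ shatters $P$, then $|L|=k+1$ and $\F_{k-1}$ shatters $P\sm L$.
\item If $\F_{k-1}$ shatters $P\sm L$, then $\F_k$ isolates every subset of $P$ containing $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k$ blocks cover $k+1$ points of $L$, one of them contains two of these points and so equals $L$. For (1), apply this first to a $(k+1)$-point subset of $L$, and then to each set $L\cup A$ with $A\subseteq P\sm L$. For (2), use $L$ as one of the $k$ blocks.
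\end{proof}

\begin{corollary}\label{cor:upper}
$\VC(\F_2)\leq5$ and $\VC(\F_3)\leq9$.
\end{corollary}

\begin{proof}
Put $d_k=\VC(\F_k)$. A set shattered by $\F_k$ is a union of $k$ blocks. Either each has at most $k$ points or Lemma \ref{lem:remove}(1) applies, so
\[
d_k\leq\max\{k^2,\ d_{k-1}+k+1\}.
\]
From $d_0=0$ we obtain $d_1\leq2$, $d_2\leq5$ and $d_3\leq9$.
\end{proof}

\section{The VC-dimension of \texorpdfstring{$\F_2$}{F2}}\label{sec:two}

\begin{lemma}\label{lem:avoid}
Suppose $\collin(P)\leq3$. Then $\F_2$ isolates every $A\subseteq P$ with $|A|\leq4$ and $|P\sm A|\leq2$.
\end{lemma}

\begin{proof}
This is clear if $|A|\leq2$ or $A$ contains a $3$-line. Otherwise, consider the three splittings of $A$ into two parts of size at most two. Pairs from different splittings span distinct lines that cross at a point of $A$. Hence each point of $P\sm A$ lies on a line of at most one splitting, and some splitting consists of two blocks.
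\end{proof}

\begin{proposition}\label{prop:five}
A five-point set $P$ is shattered by $\F_2$ if and only if $\collin(P)=3$.
\end{proposition}

\begin{proof}
If $P$ is shattered, it is a union of two blocks, so $\collin(P)\geq3$. Equality holds by Lemma \ref{lem:remove}(1). Conversely, if $\collin(P)=3$, then two lines cover $P$. Subsets of size three or four are isolated by Lemma \ref{lem:avoid}, and smaller ones trivially.
\end{proof}

Such sets exist, so Corollary \ref{cor:upper} gives the following.

\begin{corollary}\label{cor:two}
$\VC(\F_2)=5$.
\end{corollary}

\section{The VC-dimension of \texorpdfstring{$\F_3$}{F3}}\label{sec:three}

\begin{proposition}\label{prop:K5}
Take five lines, no two parallel and no three concurrent. Any set $P$ of nine of their ten intersection points is shattered by $\F_3$.
\end{proposition}

\begin{proof}
Number the lines, and identify the intersection of lines $i$ and $j$ with the edge $ij$ of $K_5$. Then $P$ consists of all edges but one, say $e$. The \emph{star} of a vertex, meaning the set of all edges of $P$ at that vertex, is a block. Among any three edges of $K_5$ two share a vertex, so every long block is a star. It follows that every matching contained in $P$ is a block.

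Let $A\subseteq P$. Suppose first that $A$ contains four edges at one vertex. The other five points of $P$ form a $K_4$ with an edge removed, whose largest block has size three. So $A$ is isolated, by Proposition \ref{prop:five} and Lemma \ref{lem:remove}(2).

Otherwise, the edges of $K_5$ outside $A$ cover all five vertices. A minimal such cover consists either of four edges at one vertex, or of a two-edge path and a disjoint edge. In the first case $A$ lies in a $K_4$, and so is a union of three matchings. In the second we may renumber so that $12,13,45\notin A$, that is,
\[
A\subseteq W:=\{14,15,23,24,25,34,35\}.
\]
The set $W$ is a five-cycle together with a matching in two ways:
\[
W=\{14,42,23,35,51\}\cup\{25,34\}=\{15,52,23,34,41\}\cup\{24,35\}.
\]
Every edge of $W$ lies on one of these cycles. Thus, if $A\neq W$, then $A$ lies in the union of a path and a matching, and is again a union of three matchings.

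Finally, if $A=W$, then $e\in\{12,13,45\}$. If $e=45$, then $A$ is the union of $\{23\}$ and the stars of $4$ and $5$. If $e=1v$ with $v\in\{2,3\}$, then $A$ is the union of the star of $v$ and a four-cycle, and the four-cycle splits into two matchings.
\end{proof}

With Corollary \ref{cor:upper}, this completes the proof of Theorem \ref{thm:A}.

\begin{corollary}\label{cor:three}
$\VC(\F_3)=9$.
\end{corollary}

\section{Counting Shatterable Sets}\label{sec:counting}

\begin{proposition}\label{prop:iso2}
The five-point sets shattered by $\F_2$ form exactly two isomorphism classes.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:five}, these are the sets consisting of a $3$-line $b_1b_2b_3$ and two more points $c,d$. Any other long block has the form $b_icd$, so there is at most one. Both possibilities occur.
\end{proof}

\subsection*{The five types}

We specify five types of nine-point set by their long blocks, keeping the names used in \cite{EPW25}. In the first four, $P$ is the union of a $4$-line $L=a_1a_2a_3a_4$ and a set $Q=\{b_1,b_2,b_3,c,d\}$. The long blocks other than $L$ are as follows.
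\[
\begin{array}{l|llll|l}
\text{Type}&T_1&T_2&T_3&T_4&\text{disjoint from }L\\ \hline
\text{I(a)} &a_1b_1c&a_2b_2d&a_3b_2c &a_4b_1d     &b_1b_2b_3\\
\text{I(b)} &a_1b_1c&a_2b_2d&a_3b_3c &a_4b_1d     &b_1b_2b_3\\
\text{II(a)}&a_1b_1c&a_2b_2d&a_3b_3c &a_4b_1b_2b_3&\text{none}\\
\text{II(b)}&a_1b_1c&a_2b_2d&a_3b_3cd&a_4b_1b_2b_3&\text{none}
\end{array}
\]
Note that $\collin(Q)=3$, and that no point lies on three of $L,T_1,\dots,T_4$.

Type III has points $x_i,y_i,z_i$ for $i=1,2,3$, and the nine long blocks
\[
x_iy_iz_i,\qquad x_jx_kz_i,\qquad y_jy_kz_i\qquad(\{i,j,k\}=\{1,2,3\}).
\]
Each point lies on three of them. The $2$-lines are the pairs $x_iy_j$ and $z_iz_j$ with $i\neq j$.

\begin{lemma}\label{lem:exist}
All five types occur in $\R^2$, and no two are isomorphic.
\end{lemma}

\begin{proof}
For the first four, choose $Q$ with $b_1b_2b_3$ as its only long block, except that in type II(b) the triple $b_3cd$ is also a block. Choose a line $l$ that crosses all the lines spanned by $Q$ at distinct points. Let $a_i$ be the point where $l$ crosses the line spanned by $T_i\cap Q$. This produces exactly the listed long blocks.

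For type III, use homogeneous barycentric coordinates. Put
\[
z_1=(1:0:0),\qquad x_1=(2:1:4),\qquad y_1=(-2:1:4),
\]
and let the shift $(\alpha:\beta:\gamma)\mapsto(\gamma:\alpha:\beta)$ increase indices by one. A line through $z_1$ is determined by the ratio $\beta:\gamma$. This ratio is $1:4$ for $x_1,y_1$, it is $2:1$ for $x_2,x_3$, and it is $-2:1$ for $y_2,y_3$. For $z_2$ and $z_3$ it is $1:0$ and $0:1$. So the long blocks through $z_1$, and by symmetry through each $z_i$, are as listed. There are no others, since the line through two $x$'s or two $y$'s contains some $z_i$.

The five types have $1,1,2,3,0$ blocks of size four, respectively. Type I(a) has a point on just one long block, namely $b_3$, and type I(b) has none.
\end{proof}

\subsection*{The five types are shattered}

We use the following standard theorem.

\begin{fact}[Tutte \cite{Tut47}]\label{fact:tutte}
If a finite graph has no perfect matching, then deleting some set $S$ of vertices leaves more than $|S|$ components of odd order.
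\end{fact}

\begin{lemma}\label{lem:matching}
Let $G$ be a graph on six vertices, in which one vertex has degree at most $4$ and the others have degree at most $3$. If $G$ has no subgraph $K_4$ or $K_{3,3}$, then its complement has a perfect matching.
\end{lemma}

\begin{proof}
Otherwise, apply Fact \ref{fact:tutte} to the complement. By parity there are at least $|S|+2$ odd components, so $|S|\leq2$. Vertices in different components are adjacent in $G$. If $|S|=2$, this gives a $K_4$. If $|S|=1$, two components are singletons, which gives two vertices of degree at least $4$. If $S=\emptyset$, it gives a vertex of degree $5$ or a $K_{3,3}$.
\end{proof}

\begin{proposition}[Sufficiency]\label{prop:sufficiency}
A set $P$ of any of the five types is shattered by $\F_3$.
\end{proposition}

\begin{proof}
In type II(b), the nine points are the pairwise intersections of $L,T_1,\dots,T_4$, with only $T_1$ and $T_2$ disjoint. This is the configuration of Proposition \ref{prop:K5}. So let $P$ have one of the other four types, and let $A\subseteq P$.

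\textbf{Case 1: $|A|\geq8$.} In type III, the blocks $x_iy_iz_i$ cover $P$. Also, $x_jx_kz_i$ and $y_iy_kz_j$ cover everything except the non-collinear triple $x_iy_jz_k$. Adding the block through two points of this triple isolates the complement of the third, and every point belongs to such a triple.

In the other types, if $L\subseteq A$, apply Lemma \ref{lem:remove}(2) and Proposition \ref{prop:five}. If $A=P\sm\{a_i\}$, take whichever of $T_1\cup T_2$ and $T_3\cup T_4$ misses $a_i$. It covers all of $A$ except one point of $L$ and one point of $Q$, and the block through these two misses $a_i$.

\textbf{Case 2: $|A|=7$.} The two points outside $A$ lie on at most four of the five blocks $L,T_1,\dots,T_4$ or, in type III, on at most six of the nine $3$-lines. So $A$ contains one of these blocks, say $T$. It meets every $4$-line, so $\collin(P\sm T)\leq3$. By Lemma \ref{lem:avoid}, two lines isolate $A\sm T$ in $P\sm T$. Together with $T$ they isolate $A$.

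\textbf{Case 3: $|A|\leq6$.} Form a graph $G$ by joining two points of $A$ when they do \emph{not} pair inside $A$, and add $6-|A|$ vertices of degree zero. A perfect matching in the complement of $G$ gives three blocks with union $A$, so it suffices to check the hypotheses of Lemma \ref{lem:matching}.

An $n$-line through $p\in A$, with $n\geq2$, contributes at most $n-2$ to the degree of $p$, since it contributes nothing unless it has a point outside $A$. Hence all degrees are at most $3$, except that $a_4$ may have degree $4$ in type II(a). The points $c$ and $d$ have degree at most $2$. Suppose that $G$ has a subgraph $H$ isomorphic to $K_4$ or $K_{3,3}$. In either case $H$ is $3$-regular.

In types I(a), I(b) and II(a), the graph $H$ avoids $c$ and $d$, so it contains some $a_i$. We may take $i\neq4$, because at most two neighbours of $a_4$ lie outside $L$. Then $|T_i|=3$, so the neighbours of $a_i$ are two points $a_j,a_k\in L$ and one point $q\in T_i$. Since $L\not\subseteq A$, the fourth point of $L$ is not in $H$. If $H=K_4$, then $q\in T_i\cap T_j\cap T_k$. If $H=K_{3,3}$, then the other two vertices on the side of $a_i$ both lie in $T_j\cap T_k$. Neither is possible.

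In type III, recall that $x_iy_j$ and $z_iz_j$ are never edges for $i\neq j$. So a $K_4$ must have vertex set $x_1x_2x_3z_i$ or $y_1y_2y_3z_i$. But each of these contains a $3$-line, whose points pair inside $A$. If $H=K_{3,3}$, then $G=H$, because each of the nine $3$-lines contributes at most one edge. Moreover, each $3$-line has exactly one point outside $A$. The three points outside $A$ are therefore pairwise joined by $2$-lines, so they are $z_1,z_2,z_3$. Then $x_1x_2x_3$ is a triangle in $K_{3,3}$, a contradiction.
\end{proof}

\subsection*{There are no other types}

From now on, $P$ is a nine-point set shattered by $\F_3$. By Lemma \ref{lem:remove}(1), $\collin(P)\leq4$.

\begin{lemma}\label{lem:tests}\leavevmode
\begin{enumerate}
\item Every four-point subset of $P$ has two points that pair inside it.
\item If $L$ is a $4$-line and $p\in P\sm L$, then at most two long blocks through $p$ meet $L$.
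\item If $P\sm\{p\}$ is a union of three blocks of size at most three, two of them are disjoint $3$-lines.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), one of the three blocks isolating the subset has at least two points. If (2) failed, then $p$ and the three points where such blocks meet $L$ would violate (1). In (3), the sizes are $3,3,2$ with no overlap, or $3,3,3$ with exactly one overlapping pair.
\end{proof}

\begin{proposition}[Necessity]\label{prop:necessity}
The set $P$ has one of the five types.
\end{proposition}

\begin{proof}
If $P$ has a $4$-line $L$, then $Q=P\sm L$ satisfies $\collin(Q)=3$, by Lemma \ref{lem:remove}(1) and Proposition \ref{prop:five}. We distinguish cases by the number of $4$-lines.

\textbf{Case I: $L$ is the only $4$-line.} Write $Q=\{b_1,b_2,b_3,c,d\}$, where $b_1b_2b_3$ is a $3$-line. Call a $3$-line meeting $L$ a \emph{transversal}, and call its point on $L$ its \emph{foot}. Every transversal contains $c$ or $d$. For $a\in L$, each of three blocks isolating $P\sm\{a\}$ must contain exactly one point of $L\sm\{a\}$. So Lemma \ref{lem:tests}(3) shows that
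\begin{equation}\label{eq:foot}
\text{for each $a\in L$ there are two disjoint transversals missing $a$.}\tag{$*$}
\end{equation}
In such a pair, one transversal contains $c$ but not $d$, and the other contains $d$ but not $c$. Applying \eqref{eq:foot} to their feet gives a second transversal of each kind. Call these four $C,C'\ni c$ and $D,D'\ni d$. By Lemma \ref{lem:tests}(2) there are no others.

The blocks $C,C'$ contain two different $b$'s, and so do $D,D'$. We may therefore assume that $b_1\in C\cap D$ and $b_2\in D'$. Apply \eqref{eq:foot} to the foot of $C'$. The resulting pair must be $C,D'$, so the foot of $D'$ differs from those of $C$ and $C'$. Symmetrically, $C'$ and $D$ have different feet. The remaining pairs of transversals already meet in $Q$, so all four feet are distinct. Thus $C,D',C',D$ are the blocks $T_1,T_2,T_3,T_4$ of type I(a) or I(b), according as $C'$ contains $b_2$ or $b_3$.

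Any further long block would be $b_icd$, with $b_i$ on no transversal. This is possible only in type I(a) with $i=3$, and there $\{b_1,b_2,c,d\}$ would violate Lemma \ref{lem:tests}(1).

\textbf{Case II: there is a second $4$-line $M$.} Since $\collin(Q)=3$, the blocks $L$ and $M$ meet. Write $L=a_1a_2a_3a_4$ and $M=a_4b_1b_2b_3$, and let $c,d$ be the other two points. Call a long block a \emph{rung} if it contains some $a_i$ and some $b_j$ with $i,j\leq3$. By Lemma \ref{lem:tests}(2), each $b_j$ is on at most one rung, since $M$ already joins it to $L$. Symmetrically, each $a_i$ is on at most one rung.

Suppose there are at most two rungs. Renumber so that each contains $a_3$ or $b_3$. Then $a_ib_j$ is a $2$-line for $i,j\leq2$. For $Z\subseteq\{c,d\}$, consider three blocks with union $\{a_1,a_2,a_4,b_1,b_2\}\cup Z$. None is $L$ or $M$, so each contains exactly one of $a_1,a_2,a_4$ and exactly one of $b_1,b_2,a_4$. Two of them are therefore $2$-lines $a_ib_j$, and the third is $\{a_4\}\cup Z$. But $a_4c$ and $a_4cd$ cannot both be blocks.

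So there are three rungs, which we number so that $a_i,b_i\in T_i$. Each contains $c$ or $d$, and by Lemma \ref{lem:tests}(2) neither point is on all three. Up to symmetry, $c$ is on $T_1$ and $T_3$, while $d$ is on $T_2$ and possibly on $T_3$. With $T_4=M$, these are the blocks of type II(a) or II(b). Any further long block would consist of $c$, $d$ and one point of $L\cup M$. It would be a third long block joining $c$ to $L$ or to $M$, contrary to Lemma \ref{lem:tests}(2).

\textbf{Case III: there is no $4$-line.} Then $P$ is a union of three disjoint $3$-lines, which we call \emph{rows}. Every other $3$-line has one point in each row, and is called a \emph{cross-line}. Let $\Gamma$ be the graph on the cross-lines in which $T$ and $U$ are adjacent when they are disjoint and $P\sm(T\cup U)$ is not a block. It has two properties.
\begin{enumerate}
\item[(i)] If $T$ and $U$ are adjacent, then every cross-line meets $T$ or $U$.
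\item[(ii)] For each $p\in P$, there are two adjacent cross-lines missing $p$.
\end{enumerate}
The first is immediate. For the second, use Lemma \ref{lem:tests}(3) to write $P\sm\{p\}$ as the union of two disjoint $3$-lines $T,U$ and a third block. That block contains exactly two points of the triple $P\sm(T\cup U)$, so the triple is not a block. If $T$ or $U$ were a row, then both would be, and so would the triple. Hence $T$ and $U$ are adjacent cross-lines.

\textit{Claim.} There are at least six cross-lines.

\textit{Proof of Claim.} Suppose there are at most five. By (i), $\Gamma$ has no triangle. It has no five-cycle either, since five $3$-lines with at most five intersecting pairs cover at least $15-5=10$ points. So $\Gamma$ is bipartite, with a side of size at most two. By (ii), this side consists of two disjoint cross-lines $T,T'$. Every neighbour of $T$ meets $T'$ by (i), and each point of $T'$ is missed by some neighbour of $T$ by (ii). Thus $T$ has at least two neighbours, all meeting $T'$. Symmetrically, $T'$ has at least two neighbours, and these are disjoint from $T'$. This gives six cross-lines.\hfill$\blacksquare_{\textit{Claim}}$

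Let $n(p)$ be the number of cross-lines through $p$. If $p\neq p'$ lie in one row, then $n(p)+n(p')\leq4$. Otherwise both would be joined by cross-lines to the same two points $q,q'$ of another row, and $\{p,p',q,q'\}$ would violate Lemma \ref{lem:tests}(1). By the Claim, the three values of $n$ on a row sum to at least six. Hence $n(p)=2$ for every $p$, and there are exactly six cross-lines.

Now regard each point as an edge joining its two cross-lines. This gives a simple $3$-regular graph on six vertices, whose complement is either two triangles or a hexagon. The complement contains an edge of $\Gamma$, so (i) excludes two triangles. The graph is therefore the triangular prism. Let $z_1,z_2,z_3$ be the edges between its triangles, and let $x_i$ and $y_i$ be the edges of the first and second triangle that do not touch $z_i$. The cross-lines are then $x_jx_kz_i$ and $y_jy_kz_i$. Each row is a perfect matching of the prism, so it contains some $z_i$. The three rows are disjoint, so each contains exactly one, and they must be the sets $x_iy_iz_i$. This is type III.
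\end{proof}

Lemma \ref{lem:exist} and Propositions \ref{prop:sufficiency} and \ref{prop:necessity} complete the proof of Theorem \ref{thm:B}.

\begin{corollary}\label{cor:iso3}
A nine-point subset of $\R^2$ is shattered by $\F_3$ if and only if it has type \textup{I(a)}, \textup{I(b)}, \textup{II(a)}, \textup{II(b)} or \textup{III}. These sets form exactly five isomorphism classes.
\end{corollary}

\end{document}
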